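# A hierarchy of symmetric Rényi uncertainty relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric Petz-Rényi relative entropies obey tight bounds in terms of the trace distance and of the statistics of an observable, one for each order $\alpha$. We ask how the members of this family are related. Each order assigns an effective trace distance to a pair of finite-dimensional states, and we prove that this distance is nondecreasing for $\alpha\ge 1/2$. The relation at $\alpha=1/2$, which involves Holevo's fidelity $F_H$, therefore implies all the others, and the trace distance can be replaced by the larger quantity $\sqrt{1-F_H}$ at every order. We also find the equality cases and the exact joint range of any two orders. For the sandwiched Rényi relative entropies we prove the same ordering whenever the lower of the two orders lies in $[1/2,1]$.

***Introduction –*** Let $\rho$ and $\sigma$ be density matrices in finite dimension. The Petz-Rényi relative entropy [1] and its symmetric version are

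$$D_\alpha(\rho\|\sigma)=\frac{\ln\operatorname{tr}(\rho^\alpha\sigma^{1-\alpha})}{\alpha-1},\qquad \tilde D_\alpha=\frac{D_\alpha(\rho\|\sigma)+D_\alpha(\sigma\|\rho)}2, \tag{1}$$

with the quantum relative entropy at $\alpha=1$. Salazar [2] introduced the function

$$B(\alpha,t)=\frac1{\alpha-1}\ln\frac{\cosh[(2\alpha-1)\operatorname{atanh}t]}{\cosh[\operatorname{atanh}t]},\qquad B(1,t)=2t\operatorname{atanh}t, \tag{2}$$

and stated the bounds

$$\tilde D_\alpha\ge B(\alpha,T),\qquad \tilde D_\alpha\ge B(\alpha,s). \tag{3}$$

Here $T=\frac12\|\rho-\sigma\|_1$ and $s^2=\delta^2/(\delta^2+2\Delta_\rho^2+2\Delta_\sigma^2)$, where $\delta$ is the difference between the means of an observable $\hat\theta$ in the two states and $\Delta_\rho,\Delta_\sigma$ are its standard deviations. At $\alpha=1/2$ the first bound is Holevo's inequality $T\le\sqrt{1-F_H}$, with $F_H=[\operatorname{tr}(\sqrt\rho\sqrt\sigma)]^2$ [3]. At $\alpha=1$ the second is a thermodynamic uncertainty relation.

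At every order, both bounds are attained by

$$\rho=\tfrac{1+t}2\,\omega_++\tfrac{1-t}2\,\omega_-,\qquad \sigma=\tfrac{1-t}2\,\omega_++\tfrac{1+t}2\,\omega_-, \tag{4}$$

where $\omega_\pm$ are states with orthogonal supports. We call (4) a *flip pair*. It has $T=t$ and $\tilde D_\alpha=B(\alpha,t)$.

Since all the bounds are tight, one might expect different orders to be best for different states. This leads to our question: for a given pair of states, which order gives the strongest relation? To compare orders on one scale, define the *effective trace distance* $T_\alpha\in[0,1]$ by

$$B(\alpha,T_\alpha)=\tilde D_\alpha(\rho,\sigma). \tag{5}$$

Then (3) reads $\max(T,s)\le T_\alpha$. We have $T_{1/2}=\sqrt{1-F_H}$ and $T_\alpha=T_{1-\alpha}$ for $0<\alpha<1$, so it suffices to consider $\alpha\ge1/2$. The answer turns out not to depend on the states.

**Theorem 1** (*Petz-Rényi hierarchy*). *For any density matrices $\rho,\sigma$ and $1/2\le\alpha<\beta<\infty$,*

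$$T_\alpha\le T_\beta. \tag{6}$$

*If $0<T_\beta<1$, equality holds if and only if $(\rho,\sigma)$ is a flip pair.*

The same question can be asked of the sandwiched Rényi relative entropy [4],

$$D^*_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\ln\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$

Define $\tilde D^*_\alpha$ and $T^*_\alpha$ as in (1) and (5). Then $T^*_{1/2}=\sqrt{1-F}$, where $F=\|\sqrt\rho\sqrt\sigma\|_1^2$ is Uhlmann's fidelity. Let $\mathfrak h=\inf\{a+b: e^{-b}\sigma\le\rho\le e^a\sigma\}$ be Hilbert's projective metric.

**Theorem 2** (*Sandwiched hierarchy*). *For any density matrices $\rho,\sigma$, any $1/2\le\alpha\le1$ and any finite $\beta>\alpha$,*

$$\sqrt{1-F}\le T^*_\alpha\le T^*_\beta\le\tanh(\mathfrak h/4). \tag{7}$$

*Flip pairs give equality throughout.*

The comparison of $T^*_\alpha$ with $T^*_\beta$ for $1<\alpha<\beta$ is not settled here.

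The closest earlier result is Salazar's bound [5], which compares an arbitrary order with order one for classical distributions exchanged by an involution. A general pair can be symmetrized to fit that setting, but this replaces the geometric mean of the two traces behind $\tilde D_\alpha$ by their arithmetic mean. The replacement is harmless at orders $1/2$ and $1$, so $T_{1/2}\le T_1$ follows from [5]. At other orders it changes the quantity.

Sason [6] found sharp bounds on the classical relative entropy given both $\chi^2$ divergences, which concerns the orders $(1,2)$. The bounds of [7–9] compare a divergence with moments, triangular discrimination or trace distance, and [10] describes joint ranges of two $f$-divergences. Yadav [11] proved a different monotonicity in $\alpha$, for contraction coefficients of the classical $\tilde D_\alpha$. The comparison of distinguishability measures with $\tanh(\mathfrak h/4)$ goes back to Reeb, Kastoryano and Wolf [12].

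We first explain the mechanism and then discuss consequences. Complete proofs are in the Appendix.

***Formalism –*** Put $k=2\alpha-1$. The Nussbaum-Szkoła construction [13] writes $\operatorname{tr}(\rho^\alpha\sigma^{1-\alpha})$ as a Laplace transform $M(k)=\int e^{kX}d\mu(X)$. Exchanging the states changes the sign of $k$, so $\tilde D_\alpha$ depends only on $M(k)M(-k)$. We encode this product in a hyperbolic angle,

$$\cosh\varphi(k)=\frac{\sqrt{M(k)M(-k)}}{M(0)}. \tag{8}$$

The two normalized distributions proportional to $e^{\pm kX}\mu$ have fidelity $\operatorname{sech}^2\varphi$. Apply the uncertainty relation of order $1/2$ to them, with $X$ as the observable. The means and variances of $X$ are derivatives of $\ln M$, and the relation becomes exactly

$$\varphi''(k)\ge0. \tag{9}$$

For flip pairs $\varphi$ is linear. Theorem 1 follows by comparing a general convex $\varphi$ with this linear case.

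For the sandwiched family we choose a classical pair adapted to the higher order. When $\beta<1$, it reproduces $D^*_\beta(\rho\|\sigma)$ and overestimates the lower orders. Furuta's inequality [14] shows that it also underestimates the reverse quantity $D^*_\beta(\sigma\|\rho)$. Exchanging $\rho$ and $\sigma$ gives a second classical pair, and a moment inequality compares both with a single two-level system. When $\beta>1$, we use the layer cake distributions of [15].

***Discussion –*** The first consequence strengthens both bounds in (3).

**Corollary 1.** *For every $\alpha>0$,*

$$\tilde D_\alpha\ge B\big(\alpha,\sqrt{1-F_H}\big)\ge B(\alpha,T). \tag{10}$$

*For every Hermitian $\hat\theta$ with $\delta\ne0$,*

$$\frac{\Delta_\rho^2+\Delta_\sigma^2}{\delta^2/2}\ge\frac{(\Delta_\rho+\Delta_\sigma)^2}{\delta^2}\ge\frac{F_H}{1-F_H}\ge\frac1{T_\alpha^2}-1. \tag{11}$$

The middle inequality in (11) is known [8,16]. The last one shows that no other order improves on it. The gain in (10) can be large. For $\rho=\operatorname{diag}(1-\epsilon,\epsilon,0)$ and $\sigma=\operatorname{diag}(1-\epsilon,0,\epsilon)$, the trace distance gives a bound of order $\epsilon^2$, while $\sqrt{1-F_H}$ gives one of order $\epsilon$.

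Corollary 1 also completes the proof of (3) for $\alpha>1$. The last step of Lemma 1 in the arXiv version of [2] identifies $\tilde D_\alpha$ with the expression built from the arithmetic mean of the two traces. That expression is at most $\tilde D_\alpha$ for $\alpha<1$, which suffices. For $\alpha>1$ it is at least $\tilde D_\alpha$, so a further argument was needed.

Next, the hierarchy determines how much one order says about another.

**Corollary 2** (*Joint range*). *Let $1/2\le\alpha<\beta<\infty$ and $d=B(\alpha,t)$ with $0<t<1$. The finite values of $\tilde D_\beta$ on pairs with $\tilde D_\alpha=d$ form the interval*

$$\Big[B(\beta,t),\ \frac{1-\alpha}{1-\beta}\,d\Big]\ \ \text{if }\beta<1,\qquad \big[B(\beta,t),\infty\big)\ \ \text{if }\beta\ge1.$$

*Every such value is attained by commuting qubit states.*

For a thermodynamic application, let $P_F$ and $P_B$ be positive distributions on a finite set of trajectories, describing a process and its time reverse. Let $\Sigma_F=\ln(P_F/P_B)=-\Sigma_B$, and define $x\ge0$ by $4x\tanh x=\langle\Sigma_F\rangle_F+\langle\Sigma_B\rangle_B$. Comparing the orders $1$ and $1+\lambda$ in (6) gives

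$$\sqrt{\langle e^{\lambda\Sigma_F}\rangle_F\,\langle e^{\lambda\Sigma_B}\rangle_B}\ \ge\ \frac{\cosh[(2\lambda+1)x]}{\cosh x} \tag{12}$$

for $\lambda\ge-1/2$. The symmetry $\lambda\to-1-\lambda$ extends this to all real $\lambda$. The bound of [5] gives (12) with the larger arithmetic mean on the left.

Finally, (9) applies to any partition function $Z$ of a finite system. Take $\mu$ to be the Gibbs distribution of the energy at inverse temperature $\beta_0$, with standard deviation $\Delta E$. Expanding (8) gives $\varphi'(0^+)=\Delta E$, so convexity yields

$$Z(\beta_0+k)\,Z(\beta_0-k)\ge Z(\beta_0)^2\cosh^2(k\,\Delta E). \tag{13}$$

This is an imaginary-time counterpart of the Mandelstam-Tamm bound [17].

***Conclusions –*** The symmetric Petz-Rényi uncertainty relations form a chain, and the one built on Holevo's fidelity is the strongest for every pair of states. That same relation, applied along an exponential family, proves the ordering. The sandwiched relative entropies are ordered in the same way when the lower order is in $[1/2,1]$. Whether this persists when both sandwiched orders exceed one remains open.

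***Appendix –*** We start with Laplace transforms and the Petz family. We then treat two-level systems, and finally the sandwiched family.

**Definition 1.** Matrix powers are taken on the support. Both symmetric relative entropies are infinite if $\rho\sigma=0$, or if $\alpha\ge1$ and the supports differ. We set $B(\alpha,1)=\infty$. For $k=2\alpha-1\ge0$,

$$B(\alpha,\tanh x)=\frac2{k-1}\int_1^k x\tanh(ux)\,du,$$

read as a limit at $k=1$. This increases strictly and continuously from $0$ to $\infty$ with $x$, so (5) defines $T_\alpha$. For $0<\alpha<1$, both $(\alpha-1)B$ and $(\alpha-1)\tilde D_\alpha$ are invariant under $\alpha\to1-\alpha$, which gives $T_\alpha=T_{1-\alpha}$.

A *regular pair* $(P,Q)$ consists of probability measures with $dP=r\,dQ$, where $r$ is bounded above and away from zero. We put $D_\alpha(P\|Q)=(\alpha-1)^{-1}\ln\int r^\alpha dQ$ and define $\tilde D_\alpha(P,Q)$ and $T_\alpha(P,Q)$ as before.

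**Lemma 1** (Fleming [16]). *Let $\psi_\pm$ be unit vectors with $c=|\langle\psi_+|\psi_-\rangle|$. If a bounded Hermitian operator $X$ has means $m_\pm$ and standard deviations $\Delta_\pm$ in these vectors, then*

$$c\,|m_+-m_-|\le\sqrt{1-c^2}\,(\Delta_++\Delta_-).$$

*Proof.* The vector $\xi_\pm=(X-m_\pm)\psi_\pm$ has norm $\Delta_\pm$ and is orthogonal to $\psi_\pm$. Hence $|\langle\xi_\pm|\psi_\mp\rangle|\le\Delta_\pm\sqrt{1-c^2}$. Now use $\langle\psi_+|\xi_-\rangle-\langle\xi_+|\psi_-\rangle=(m_+-m_-)\langle\psi_+|\psi_-\rangle$. ∎

**Lemma 2.** *Let $\mu$ be a finite positive measure on $\mathbb R$ whose support has diameter $0<L<\infty$. Put $M(k)=\int e^{kX}d\mu$ and $S(k)=\frac12\ln[M(k)M(-k)]$. Define $\varphi\ge0$ by (8), and for $k>0$ define $y=y(k)>0$ by*

$$S'(k)=y\tanh(ky). \tag{14}$$

*Then:*

*(a) $\varphi$ is convex on $[0,\infty)$.*

*(b) $y$ is strictly increasing or constant. If it is constant, $\mu$ consists of two atoms of equal weight at distance $2y$.*

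*(c) $y\le L/2$.*

*Proof.* The function $S$ is even, real analytic and strictly convex. Thus $\varphi$ and $y$ are positive and real analytic for $k>0$, and $\varphi$ is continuous at $0$ with $\varphi(0)=0$.

Apply Lemma 1 in $L^2(\mu)$ to $\psi_\pm=e^{\pm kX/2}/\sqrt{M(\pm k)}$. Here

$$c=\operatorname{sech}\varphi,\qquad m_+-m_-=2S',\qquad \Delta_+^2+\Delta_-^2=2S''.$$

Since $(\Delta_++\Delta_-)^2\le4S''$, we obtain

$$S''\ge\frac{(S')^2}{\sinh^2\varphi}. \tag{15}$$

From $S=S(0)+\ln\cosh\varphi$ we also have

$$S'=\varphi'\tanh\varphi,\qquad S''=\varphi''\tanh\varphi+\frac{(S')^2}{\sinh^2\varphi}.$$

So (15) says that $\varphi''\ge0$, proving (a).

Convexity and $\varphi(0)=0$ give $k\varphi'\ge\varphi$. Therefore $ky\tanh(ky)=kS'\ge\varphi\tanh\varphi$, which means $ky\ge\varphi$. Inserting this in (15) gives $S''\ge y^2\operatorname{sech}^2(ky)$. On the other hand, differentiating (14) gives

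$$S''=y^2\operatorname{sech}^2(ky)+y'\big[\tanh(ky)+ky\operatorname{sech}^2(ky)\big].$$

Hence $y'\ge0$. By analyticity, $y$ is strictly increasing or constant.

Suppose it is constant, and let $X,X'$ be independent with law $\mu/M(0)$. Integrating (14) gives $\mathbb E\,e^{k(X-X')}=\cosh^2(ky)$. Thus $X-X'$ takes the values $0,\pm2y$ with probabilities $\frac12,\frac14,\frac14$. This forces $X$ to take two values at distance $2y$, with equal probabilities, and proves (b).

For $k\ge k_0>0$, part (b) gives $y(k_0)\tanh(ky(k_0))\le S'(k)\le L/2$. Letting $k\to\infty$ proves (c). ∎

**Proof of Theorem 1.** The cases $\rho=\sigma$ and $T_\beta=1$ are trivial. In all other cases $T_\beta=\tanh x$ with $0<x<\infty$. Write $\rho=\sum_ip_i|p_i\rangle\langle p_i|$ and $\sigma=\sum_jq_j|q_j\rangle\langle q_j|$. For each $i,j$ with $p_iq_j>0$, let $\mu$ place the mass

$$\sqrt{p_iq_j}\,|\langle p_i|q_j\rangle|^2\quad\text{at}\quad X=\tfrac12\ln(p_i/q_j).$$

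With $k=2\alpha-1$, we have $M(k)=\operatorname{tr}(\rho^\alpha\sigma^{1-\alpha})$ and $M(-k)=\operatorname{tr}(\sigma^\alpha\rho^{1-\alpha})$. If $\mu$ is a point mass, $S$ is constant and we set $y=0$. Put $l=2\beta-1$ and

$$g(u)=S(u)-\ln\frac{\cosh(ux)}{\cosh x}.$$

For $u>0$, (14) shows that $g'(u)$ has the sign of the nondecreasing function $y(u)-x$. Moreover,

$$\tilde D_\alpha-B(\alpha,T_\beta)=\frac{2g(k)}{k-1}. \tag{16}$$

When the supports agree, $g(1)=0$ and the right side is read as $2g'(1)$ at $k=1$. The same formula holds for $(\beta,l)$, where its value is zero. We must show that (16) is nonpositive.

*Different supports.* Here $k<l<1$ and $g(l)=0$. Let $\Pi_\rho,\Pi_\sigma$ be the support projections. The numbers $M(1)=\operatorname{tr}(\rho\Pi_\sigma)$ and $M(-1)=\operatorname{tr}(\sigma\Pi_\rho)$ are at most one and are not both one, so $g(1)<0$. Thus $g'<0$ somewhere in $(l,1)$, and hence on all of $(0,l]$. It follows that $g(k)>0$, so (16) is negative.

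*Equal supports.* Here $\mu$ is not a point mass, since that would give $S\equiv0$ and $\tilde D_\beta=0$. There is a point $c$ with $g'(c)=0$. It equals $1$ if $l=1$, and otherwise lies strictly between $1$ and $l$ by Rolle's theorem.

Suppose $y$ is strictly increasing. Then $g$ decreases strictly on $[0,c]$ and increases strictly on $[c,\infty)$, with $g(1)=g(l)=0$. There are three cases:

- If $k<1$, then $k<\min(1,l)\le c$ and $g(k)>0$.
- If $k=1$, then $c>1$ and $g'(1)<0$.
- If $1<k<l$, then $g(k)<0$.

In each case (16) is negative.

Suppose instead that $y$ is constant. Then $y=x$ and $g\equiv0$, so equality holds. By Lemma 2(b) and $M(1)=M(-1)$, the atoms of $\mu$ are at $\pm x$. On the common support, eigenspaces of $\rho$ and $\sigma$ are therefore orthogonal unless their eigenvalues have ratio $e^{\pm2x}$.

Take the largest eigenvalue $\lambda$ occurring in either matrix. A corresponding eigenvector must lie in the eigenspace of the other matrix with eigenvalue $e^{-2x}\lambda$, so it is a common eigenvector. Repeating the argument in its orthogonal complement shows that $\rho$ and $\sigma$ commute. Hence $\sigma=\sigma_+\oplus\sigma_-$ and $\rho=e^{2x}\sigma_+\oplus e^{-2x}\sigma_-$. Normalization gives (4) with $t=\tanh x$. Conversely, a flip pair has $T_\alpha=t$ at every order. ∎

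The equal-support argument also proves (6) for every regular pair $P\ne Q$, with $\mu$ the image of $\sqrt r\,dQ$ under $X=\frac12\ln r$. Since $x=y(c)$, Lemma 2(c) gives in addition

$$T_\alpha(P,Q)\le T_\beta(P,Q)\le\tanh(L/2). \tag{17}$$

**Proof of Corollary 1.** Theorem 1 and $T_\alpha=T_{1-\alpha}$ give $T_\alpha\ge\sqrt{1-F_H}$ for all $\alpha>0$. With Holevo's inequality, this proves (10) and the last inequality in (11). The middle inequality in (11) is Lemma 1 for the Hilbert-Schmidt vectors $\sqrt\rho,\sqrt\sigma$, with $X$ the left multiplication by $\hat\theta$. The first is elementary. ∎

**Definition 2.** For $a,b>0$, let $\pi(a,b)=(\mathbf p,\mathbf q)$ be the pair of two-point distributions with likelihood ratios $e^a$ and $e^{-b}$:

$$\mathbf q_1=\frac{1-e^{-b}}{e^a-e^{-b}},\qquad \mathbf q_2=1-\mathbf q_1,\qquad \mathbf p=(e^a\mathbf q_1,\ e^{-b}\mathbf q_2).$$

Exchanging $a$ and $b$ exchanges $\mathbf p$ and $\mathbf q$, up to relabeling. The case $a=b$ is a flip pair.

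**Lemma 3.** *Fix $\gamma\ge1/2$ and $0<d<\infty$. For each $\lambda>0$ there is a unique pair $\pi(a,b)$ with $b=\lambda a$ and $\tilde D_\gamma=d$. It depends continuously on $\lambda$. As $\lambda\to\infty$, we have $b\to\infty$, while both $a$ and $D_\gamma(\mathbf p\|\mathbf q)$ tend to $2d\max(1-\gamma,0)$.*

*Proof.* For strictly convex $f$, the sum $\sum_i\mathbf q_if(\mathbf p_i/\mathbf q_i)$ is the height at $1$ of the chord of $f$ between $e^{-b}$ and $e^a$. It increases strictly with $a$ and with $b$, and so does $\tilde D_\gamma$. Along each ray $b=\lambda a$, the continuous function $\tilde D_\gamma$ runs from $0$ to $\infty$. This gives existence, uniqueness and continuity. It also shows that $a$ decreases and $b$ increases with $\lambda$.

If $b$ stayed bounded as $\lambda\to\infty$, we would have $a\to0$, $\mathbf q_1\to1$ and $\tilde D_\gamma\to0$, which is impossible. So $b\to\infty$. Writing $a_*=\lim a$, we get

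$$\mathbf p\to(1,0),\qquad\mathbf q\to(e^{-a_*},1-e^{-a_*}). \tag{18}$$

For $\gamma<1$, continuity gives $D_\gamma(\mathbf p\|\mathbf q)\to a_*$ and $2d=a_*/(1-\gamma)$. For $\gamma\ge1$, a positive $a_*$ would force $D_\gamma(\mathbf q\|\mathbf p)\to\infty$. Hence $a_*=0$, and $0\le D_\gamma(\mathbf p\|\mathbf q)\le a\to0$. ∎

**Proof of Corollary 2.** The lower bound is Theorem 1. For $\beta<1$, the upper bound is $S(2\alpha-1)\le S(2\beta-1)$, which holds because $S$ is even and convex.

To obtain all values, follow the curve of Lemma 3 with $\gamma=\alpha$. At $\lambda=1$ it gives $\tilde D_\beta=B(\beta,t)$. As $\lambda\to\infty$ there are three cases:

- If $\beta<1$, the limiting pair (18) has $\tilde D_\alpha=d$ and $\tilde D_\beta=(1-\alpha)d/(1-\beta)$.
- If $\alpha<1\le\beta$, then $a_*>0$ and $\tilde D_\beta\to\infty$.
- If $\alpha\ge1$, then $a\to0$, $\mathbf q_1\to1$ and $D_\alpha(\mathbf q\|\mathbf p)\to2d$. Thus $\mathbf q_2e^{(\alpha-1)b}$, or $\mathbf q_2b$ when $\alpha=1$, has a positive limit. Hence $\mathbf q_2e^{(\beta-1)b}\to\infty$ and $\tilde D_\beta\to\infty$.

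The intermediate value theorem completes the proof. ∎

The next lemma uses the classical Markov-Krein method for moment problems [18].

**Lemma 4.** *Let $1/2\le\alpha<\beta$ and $(\mathbf p,\mathbf q)=\pi(a,b)$. If a regular pair satisfies*

$$D_\beta(P\|Q)\le D_\beta(\mathbf p\|\mathbf q),\qquad D_\beta(Q\|P)\le D_\beta(\mathbf q\|\mathbf p),$$

*then $D_\alpha(P\|Q)\le D_\alpha(\mathbf p\|\mathbf q)$.*

*Proof.* Define $f_\gamma$ by $f_\gamma''(r)=r^{\gamma-2}$ and $f_\gamma(1)=f'_\gamma(1)=0$. For $\gamma>0$,

$$\int f_\gamma(r)\,dQ=\frac{e^{(\gamma-1)D_\gamma(P\|Q)}-1}{\gamma(\gamma-1)},$$

read as a limit at $\gamma=1$. This is strictly increasing in $D_\gamma(P\|Q)$. The integral of $f_{1-\gamma}$ is the same function of $D_\gamma(Q\|P)$.

Let $I=[e^{-b},e^a]$. A nonzero continuous function orthogonal to $1$ and $r$ on $I$ changes sign at least twice there. A combination of $f_\beta''$ and $f_{1-\beta}''$ changes sign at most once. The following linear system for $A,C$ is therefore nonsingular:

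$$\int_IG''\,dr=\int_IrG''\,dr=0,\qquad G=Af_\beta-f_\alpha+Cf_{1-\beta}. \tag{19}$$

For its solution, $G''=Ar^{\beta-2}-r^{\alpha-2}+Cr^{-\beta-1}$ changes sign at least twice inside $I$. The three exponents are strictly decreasing. Descartes' rule of signs, which holds for real exponents, gives $A,C>0$ and excludes further zeros. So $G''$ has the sign pattern $+,-,+$ on $(0,\infty)$.

Conditions (19) say that $G$ has the same tangent line $\ell$ at both ends of $I$. By the sign pattern, $(G-\ell)'$ is negative to the left of $I$, positive and then negative inside $I$, and positive to the right. Hence $G\ge\ell$, with equality at the ends of $I$. Therefore

$$\int G(r)\,dQ\ge\ell(1)=\sum_i\mathbf q_i\,G(\mathbf p_i/\mathbf q_i).$$

Since $A,C>0$, the hypotheses give $\int f_\alpha\,dQ\le\sum_i\mathbf q_if_\alpha(\mathbf p_i/\mathbf q_i)$. ∎

We now need two published matrix inequalities. The Araki-Lieb-Thirring inequality [19] states that, for $U,V>0$ and $0<\alpha\le1$,

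$$\operatorname{tr}(U^\alpha V^\alpha)\le\operatorname{tr}\big[(V^{1/2}UV^{1/2})^\alpha\big]. \tag{20}$$

Furuta's inequality [14] states that, for $U\ge V>0$, $m\ge1$ and $n\ge0$,

$$\big(U^{n/2}V^mU^{n/2}\big)^{\frac{1+n}{m+n}}\le U^{1+n}. \tag{21}$$

**Lemma 5.** *Let $\rho,\sigma$ be positive definite density matrices and $1/2<\beta<1$. There is a regular pair $(P,Q)$ such that*

*(i) $D_\beta(P\|Q)=D^*_\beta(\rho\|\sigma)$,*

*(ii) $D_\alpha(P\|Q)\ge D^*_\alpha(\rho\|\sigma)$ for $1/2\le\alpha<\beta$,*

*(iii) $D_\beta(Q\|P)\le D^*_\beta(\sigma\|\rho)$.*

The traces in (22) below belong to a family introduced by Afham and Ferrie and studied by Vuong [20], where (i) and (ii) appear in trace form. For (iii) we use the Ando-Hiai method of turning operator inequalities into log-majorizations. Related norm forms of (21) are known [21].

*Proof.* Put $\kappa=(1-\beta)/\beta\in(0,1)$. Write $W=\sigma^{\kappa/2}\rho\,\sigma^{\kappa/2}=\sum_iw_i|w_i\rangle\langle w_i|$ and define

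$$P_{ij}=w_i\,q_j^{-\kappa}\,|\langle w_i|q_j\rangle|^2,\qquad Q_{ij}=q_j\,|\langle w_i|q_j\rangle|^2.$$

These have the same support, and their sums are $\operatorname{tr}(W\sigma^{-\kappa})=1$ and $\operatorname{tr}\sigma=1$. For every real $\gamma$,

$$\sum_{ij}P_{ij}^\gamma Q_{ij}^{1-\gamma}=\operatorname{tr}\big(W^\gamma\sigma^{1-\gamma/\beta}\big). \tag{22}$$

Taking $\gamma=\beta$ gives (i). Taking $\gamma=\alpha$ and applying (20) with $U=W$ and $V=\sigma^{1/\alpha-1/\beta}$ gives (ii), because $\alpha-1<0$.

Taking $\gamma=1-\beta$ shows that (iii) is equivalent to $\operatorname{tr}Z\le\operatorname{tr}Y$, where

$$Y=\sigma^{\frac{1-\kappa}2}W^{1-\beta}\sigma^{\frac{1-\kappa}2},\qquad Z=\big(\sigma^{1/2}\rho^\kappa\sigma^{1/2}\big)^\beta.$$

We first prove the operator norm bound $\|Z\|\le\|Y\|$ for arbitrary positive definite $\rho,\sigma$, without normalization. Both matrices are homogeneous of degree $1-\beta$ in $\rho$, so it suffices to show that $Y\le\mathbb 1$ implies $Z\le\mathbb 1$.

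The condition $Y\le\mathbb 1$ means $W^{1-\beta}\le\sigma^{\kappa-1}$. Apply (21) with

$$U=\sigma^{\kappa-1},\quad V=W^{1-\beta},\quad m=\frac1{1-\beta}=\frac{1+\kappa}\kappa,\quad n=\frac\kappa{1-\kappa}.$$

Then $U^{n/2}V^mU^{n/2}=\rho$, $U^{1+n}=\sigma^{-1}$ and $(1+n)/(m+n)=\kappa$. Thus $\rho^\kappa\le\sigma^{-1}$, which gives $Z\le\mathbb 1$.

Now apply the norm bound to the antisymmetric powers $\wedge^j\rho$ and $\wedge^j\sigma$. Since $\wedge^j$ respects products and powers, the product of the $j$ largest eigenvalues of $Z$ is at most that of $Y$, for every $j$. This weak log-majorization implies $\operatorname{tr}Z\le\operatorname{tr}Y$. ∎

**Proof of Theorem 2.** Assume $\rho\ne\sigma$. We first prove $T^*_\alpha\le T^*_\beta$, which also yields the first inequality in (7).

*The case $\beta<1$.* At orders below one, the effective distances are continuous in the states. We may therefore assume $\rho,\sigma>0$. Put $u=D^*_\beta(\rho\|\sigma)$, $v=D^*_\beta(\sigma\|\rho)$ and $d=(u+v)/2$.

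Take $(P,Q)$ from Lemma 5. Since $u>0$, we have $P\ne Q$, so the Rényi relative entropies of this regular pair increase strictly with the order. Hence

$$v\ge D_\beta(Q\|P)>D_{1-\beta}(Q\|P)=\frac{1-\beta}\beta\,u.$$

The same holds with $u$ and $v$ exchanged. Together these give $2d(1-\beta)<u<2d\beta$.

On the curve of Lemma 3 with $\gamma=\beta$, the quantity $D_\beta(\mathbf p\|\mathbf q)$ tends to $2d(1-\beta)$ as $\lambda\to\infty$. By symmetry it tends to $2d\beta$ as $\lambda\to0$. So some pair on the curve has

$$D_\beta(\mathbf p\|\mathbf q)=u,\qquad D_\beta(\mathbf q\|\mathbf p)=v.$$

Lemmas 4 and 5 now give $D^*_\alpha(\rho\|\sigma)\le D_\alpha(P\|Q)\le D_\alpha(\mathbf p\|\mathbf q)$. Applied to $(\sigma,\rho)$ and $(\mathbf q,\mathbf p)$, they give $D^*_\alpha(\sigma\|\rho)\le D_\alpha(\mathbf q\|\mathbf p)$. By (17),

$$T^*_\alpha\le T_\alpha(\mathbf p,\mathbf q)\le T_\beta(\mathbf p,\mathbf q)=T^*_\beta.$$

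*The case $\beta\ge1$.* If the supports differ, $T^*_\beta=1$. Otherwise restrict to the common support, so that $\rho,\sigma>0$. By (20) and Theorem 1, $T^*_\alpha\le T_\alpha\le T_1=T^*_1$. It remains to show $T_1\le T^*_\beta$ for $\beta>1$.

Let $Q$ be the probability measure with distribution function $r\mapsto\operatorname{tr}(\sigma\{\rho\le r\sigma\})$, where the braces denote the projection onto the nonpositive part of $\rho-r\sigma$. Its support is a compact subset of $(0,\infty)$. Liu, Hirche and Cheng [15, Eqs. (3) and (16)] prove that, for twice differentiable convex $f$ with $f(1)=0$,

$$\int f\,dQ=\int_1^\infty\Big[f''(r)\operatorname{tr}(\rho-r\sigma)_++r^{-3}f''(1/r)\operatorname{tr}(\sigma-r\rho)_+\Big]dr. \tag{23}$$

The right side is the Hirche-Tomamichel $f$-divergence [22]. For $f=r\ln r$ it equals $D_1(\rho\|\sigma)$, by Frenkel's formula [23]. For $f=r^\beta-1$ it is at most $e^{(\beta-1)D^*_\beta(\rho\|\sigma)}-1$ [15, Prop. 4.5].

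Taking $f=r-1$ shows that $dP=r\,dQ$ defines a regular pair. Replacing $f(r)$ by $rf(1/r)$ exchanges $P$ and $Q$ on the left of (23), and $\rho$ and $\sigma$ on the right. Consequently $\tilde D_1(P,Q)=\tilde D_1(\rho,\sigma)$ and $\tilde D_\beta(P,Q)\le\tilde D^*_\beta(\rho,\sigma)$. By (17),

$$T_1=T_1(P,Q)\le T_\beta(P,Q)\le T^*_\beta.$$

*The upper bound.* There is nothing to prove if $\mathfrak h=\infty$. Otherwise let $e^{-b}\sigma\le\rho\le e^a\sigma$, which forces $a,b>0$, and put $(\mathbf p,\mathbf q)=\pi(a,b)$. Define states $\omega_1,\omega_2$ by

$$\mathbf q_1\omega_1=\frac{\rho-e^{-b}\sigma}{e^a-e^{-b}},\qquad\mathbf q_2\omega_2=\frac{e^a\sigma-\rho}{e^a-e^{-b}}.$$

The channel $i\mapsto\omega_i$ sends $\mathbf p$ to $\rho$ and $\mathbf q$ to $\sigma$. Since $D^*_\beta$ does not increase under channels for $\beta\ge1/2$ [24], inequality (17) with $L=(a+b)/2$ gives

$$T^*_\beta\le T_\beta(\mathbf p,\mathbf q)\le\tanh\frac{a+b}4.$$

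Taking the infimum over $a,b$ completes (7). For a flip pair, all four quantities in (7) equal $t$. ∎
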